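# On strong consistency of posterior distributions in mixture models with no bound on the number of components

Claude

*Autonomous unpublished manuscript*

SUMMARY

Cheng and Sahu (2002) showed that a mixture with a bounded number of components and uniform weights inherits the consistency conditions of Barron *et al.* (1999) from its components. We prove that strong consistency is inherited under every prior on the number of components and on the weights, infinite mixtures included. The entropy condition on the components can also be weakened, so far that it holds for every location-scale family with every prior. The weakened condition contains an exponent, and we show that this exponent is best possible. For normal components with uniform weights we determine exactly which priors $\rho_k$ on the number of components give consistency on the Kullback-Leibler support whatever the component prior. In one dimension they all do. In two or more dimensions it is necessary and sufficient that $\rho_k\le \exp(-bk\log k)$ for some $b>0$ and all large $k$. Thus a Poisson prior always gives consistency, while a geometric prior need not.

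Keywords: BAYESIAN INFERENCE, HELLINGER DISTANCE, KULLBACK-LEIBLER SUPPORT, METRIC ENTROPY, POSTERIOR INCONSISTENCY.

## 1 Introduction

Let independent observations $X_1,X_2,\ldots$ with density $f_0$ be modelled by the mixture

$$f(x)=\sum_{j\ge1}w_jf(x|\theta_j).\tag{1}$$

Under the prior, the $\theta_j$ are independent draws from a distribution $\pi$, and are independent of the weights. The number of non-zero weights is unknown and may be infinite. We ask which properties of a single component make the posterior distribution of $f$ concentrate at $f_0$ in Hellinger distance.

General criteria are given by Barron *et al.* (1999), Ghosal *et al.* (1999) and Walker (2004). Each supplements Kullback-Leibler support with a restriction on the size of the model. Cheng and Sahu (2002, Theorem 1) transfer the first of these criteria from the components to the mixture, when the weights are uniform and the number of components has a known bound. For an unbounded number, Miller (2023) obtains consistency at almost every finite mixture, and Guha *et al.* (2021) obtain rates for regular kernels on compact parameter sets. These two papers also recover the parameters and the number of components, which we do not consider.

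More is known for normal kernels. Lijoi *et al.* (2005) and Bariletto and Walker (2026) allow general mixing priors in univariate location mixtures with a common scale. That model differs from ours, in which each component has its own scale. For multivariate normal components in (1), Canale and De Blasi (2017) prove consistency with Dirichlet process weights under four tail conditions on $\pi$. One of these requires the condition number of the covariance matrix to have tail exponent above $d(d-1)$. They leave Pitman-Yor and other Gibbs-type weights open. In the negative direction, Bariletto and Walker (2025) describe the example of Barron (1988) and Barron *et al.* (1999), built from oscillating step functions, as the only known case of Hellinger inconsistency under Kullback-Leibler support.

In this paper we remove all restrictions on the number of components and on the weights from the theorem of Cheng and Sahu, and weaken its assumptions on the components (Theorem 1). For normal kernels, a moment of any positive order for the condition number is then the only tail condition needed. We also show that the result cannot be pushed further in two precise senses, by constructing normal mixtures, with a continuous positive component prior, that are inconsistent under Kullback-Leibler support (Theorem 4).

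Section 2 introduces our assumption on the components. Section 3 proves the main theorem. Section 4 treats normal mixtures and proves the converse.

## 2 Base Model and Assumptions

The *base model* consists of jointly measurable densities $f_\theta(x)=f(x|\theta)$ on a $\sigma$-finite space $(\mathcal X,\nu)$, and a probability $\pi$ on the parameter space $\Theta$. Fix measurable sets $\mathcal X_m\uparrow\mathcal X$. In $\mathbb R^d$ we take $\nu$ to be Lebesgue measure and $\mathcal X_m$ the ball of radius $m$ about the origin. We write $\|\cdot\|$ for the $L_1$ norm, which gives the same topology on densities as the Hellinger distance, and $KL(f,g)=\int f\log(f/g)\,d\nu$.

The conditions of Barron *et al.* (1999) are as follows.

**Assumption (A1) at $\theta_0$.** For all $r>0$, the set $N_r(\theta_0)=\{\theta:KL(f_{\theta_0},f_\theta)<r\}$ has positive $\pi$-probability.

**Assumption (A2).** For each $\varepsilon>0$ there are sets $\Theta_n$ and positive $c,c_1,c_2,\delta$, with $\delta<\varepsilon^2/4$ and $c<\varepsilon^2/2-\varepsilon\sqrt\delta$, such that for large $n$

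$$\pi(\Theta_n^c)\le c_1e^{-c_2n},\qquad \mathcal H(\Theta_n,\delta)\le cn.$$

Here $\exp\mathcal H(\Theta_n,\delta)$ is the least number of functions of integral at most $1+\delta$ such that each $f_\theta$, $\theta\in\Theta_n$, lies below one of them.

We weaken (A2) by allowing the approximation to fail on a small set. Fix $\delta>0$ and $m$. A pair $(h,S)$, with $h\ge0$ integrable and $S\subset\mathcal X$ measurable, *serves* $\theta$ if

$$\int_{\mathcal X_m\setminus S}|f_\theta-h|\,d\nu\le\delta.$$

For $\Theta'\subset\Theta$ and $t\ge1$, let $\mathcal N(\Theta',t)$ be the least number of pairs with $\nu(S)\le1/t$ needed to serve all members of $\Theta'$. Let $\gamma\ge1$.

**Assumption (C$_\gamma$).** For each $\delta>0$ and $m$, there are measurable sets $\Theta_l$ and positive $c_1,c_2,c_3$ such that, for all integers $l\ge1$ and all $t\ge1$,

(i) $\pi(\Theta_l^c)\le c_1e^{-c_2l}$;

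(ii) $\mathcal N(\Theta_l,t)\le e^{c_3l}\,t^\gamma$.

**Lemma 1**

*Assumption (A2) implies (C$_1$).*

**Proof:** Apply (A2) with $\varepsilon^2/4\le\delta$. If $h\ge f_\theta$ and $\int h\le1+\delta$, then $(h,\emptyset)$ serves $\theta$. Replace the finitely many exceptional $\Theta_l$ by the empty set, and enlarge $c_1$. □

The same proof applies to the $L_1$ entropy condition of Ghosal *et al.* (1999). It makes no use of the factor $t^\gamma$, whose purpose appears in the next lemma.

Let $g$ be any density on $\mathbb R^d$, and consider

$$f_\theta(x)=|\det A|^{-1}g\{A^{-1}(x-\mu)\},\qquad\theta=(\mu,A),\tag{2}$$

with $A$ invertible. Let $\sigma_1\ge\cdots\ge\sigma_d$ be the singular values of $A$. Put $\kappa=\sigma_1/\sigma_d$ and $z=d^2+d+1$.

**Lemma 2**

*(i) If $\int\{\kappa\min(1,\sigma_1)^\lambda\}^s\,d\pi<\infty$ for some $\lambda\ge0$ and $s>0$, then (2) satisfies (C$_\gamma$) with $\gamma=1+\lambda z/d$. In particular, a location-scale family, $A=\sigma I$, satisfies (C$_1$) for every $\pi$.*

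*(ii) For every $\pi$, the model (2) satisfies (C$_\gamma$) with $\gamma=1+dz$.*

**Proof:** Constants $c\le1\le C$ may change from line to line, and depend only on $d,g,\delta,m,\lambda$. Choose $R$ so that $\min(g,R)1_{\{|x|\le R\}}$ is within $\delta/2$ of $g$ in $L_1$. Let $O_\theta=\mu+A\{|x|\le R\}$. We use three facts.

(a) The pair $(0,S)$ serves $\theta$ if $O_\theta\cap\mathcal X_m\subset S$.

(b) The mass of $f_\theta$ on $\mathcal X_m$ is at most $\delta/2+R\nu(\mathcal X_m)/|\det A|$. So $(0,\emptyset)$ serves $\theta$ if $|\det A|\ge C_0$, for a suitable $C_0\ge1$.

(c) If all coordinates of $\theta-\theta'$ are at most $c\sigma_d(A)$ in absolute value, then $\|f_\theta-f_{\theta'}\|\le\delta$. Indeed, this distance equals $\|g-f_{(A^{-1}(\mu'-\mu),\,A^{-1}A')}\|$. The map $\theta\mapsto f_\theta$ is $L_1$-continuous at $(0,I)$, as is seen by approximating $g$ by continuous functions of compact support.

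Put $r=ct^{-1/d}$ and take an $r$-net of $\mathcal X_m$ with at most $Ct$ points. If $\sigma_1\le r$, then $O_\theta\cap\mathcal X_m$ lies in a ball of radius $(2R+1)r$ about a net point. For small $c$ this ball has volume at most $1/t$. By (a),

$$\mathcal N(\{\sigma_1\le r\},t)\le Ct.\tag{3}$$

Next suppose $\kappa\le u$, where $u\ge1$. By (a), (b) and (3), we need only treat those $\theta$ for which $r<\sigma_1\le C_0u$ and $O_\theta$ meets $\mathcal X_m$. Cover this range of $\sigma_1$ by at most $C\{1+\log(ut)\}$ intervals $(v,2v]$, with $v=2^ir$. On one such interval $|\mu|\le m+2Rv$, the entries of $A$ are bounded by $2v$, and $\sigma_d\ge v/u$. A grid of mesh $cv/u$ on this region has at most $Cu^{d^2+d}(1+v^{-d})$ cells, and by (c) one pair suffices for each cell. Summing over $v$ gives

$$\mathcal N(\{\kappa\le u\},t)\le Cu^{d^2+d}\{t+\log(ut)\}\le Cu^zt.\tag{4}$$

For (i), take $\Theta_l=\{\kappa\min(1,\sigma_1)^\lambda\le e^l\}$. Markov's inequality bounds $\pi(\Theta_l^c)$. On $\Theta_l$, either $\sigma_1\le r$ or $\kappa\le e^lr^{-\lambda}$. Hence (3) and (4) give $\mathcal N(\Theta_l,t)\le Ce^{zl}t^{1+\lambda z/d}$.

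For (ii), take $\Theta_l=\Theta$. If $\sigma_d\le c/t$ and $O_\theta$ meets $\mathcal X_m$, then $O_\theta$ lies in a slab $\{|e\cdot x-y|\le Rc/t\}$ with $|e|=1$ and $|y|\le m+R$. Round $(e,y)$ to a point $(e',y')$ of a $(c/t)$-net of size at most $Ct^d$. Then (a) applies with

$$S=\mathcal X_m\cap\{|e'\cdot x-y'|\le(R+m+1)c/t\},$$

whose volume is at most $1/t$ for small $c$. If $\sigma_d>c/t$, then either (b) applies or $\kappa\le|\det A|\sigma_d^{-d}\le Ct^d$. By (4), $\mathcal N(\Theta,t)\le Ct^{1+dz}$. □

Confining degenerate components to small sets is a device familiar from likelihood theory; see Tanaka and Takemura (2006) and Chen and Tan (2009).

## 3 Mixtures of the Base Model

Let $w=(w_1,w_2,\ldots)$ be a random probability vector with an arbitrary distribution. Independently of $w$, let the $\theta_j$ be independent with law $\pi$. Write $\Pi$ for the resulting prior on (1).

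We call $\Pi$ the *standard prior* if there are $k$ components with probability $\rho_k$, $k=1,2,\ldots$, and the weights given $k$ are uniform on the simplex. The prior of Cheng and Sahu is the case of finitely supported $\rho$, since their ordering of the components does not alter the law of $f$.

Let $R_k$ be the weight that remains when the $k$ largest weights are removed. One part of our theorem uses the following condition.

**Assumption (W).** For each $\delta>0$ there is $b>0$ such that $\Pi(R_k>\delta)\le\exp(-bk\log k)$ for all large $k$.

This holds if the number of components is bounded or has a Poisson tail, whatever the weights.

Put $\mathcal K_r=\{f:KL(f_0,f)<r\}$. The density $f_0$ is in the *Kullback-Leibler support* if $\Pi(\mathcal K_r)>0$ for all $r>0$. The posterior is *strongly consistent* at $f_0$ if, for every $\varepsilon>0$,

$$\Pi(\|f-f_0\|>\varepsilon\mid X_1,\ldots,X_n)\to0\quad\text{almost surely}.$$

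Our main result will be deduced from Lemma 3 and Theorem 3. Theorem 2 supplies its support hypothesis when $f_0$ is a finite mixture.

**Theorem 1**

*Let $f_0$ be any density in the Kullback-Leibler support of $\Pi$. The posterior is strongly consistent at $f_0$ in each of the following cases.*

*(a) The base model satisfies (C$_1$).*

*(b) The base model satisfies (C$_\gamma$) for some $\gamma$, and (W) holds.*

*(c) The base model satisfies (C$_\gamma$) for some $\gamma$, and for some $b>0$*

$$\Pi(\mathcal K_r)\ge\exp(-r^{-b})\quad\text{for all small }r.\tag{5}$$

Cases (a) and (c) place no condition on the weights beyond the support hypotheses. Theorem 4 shows that (C$_1$) in (a) cannot be replaced by (C$_\gamma$) for any $\gamma>1$. It also shows that $k\log k$ in (W) cannot be replaced by a function of smaller order.

### 3.1 Verifying Assumption (A1) for the Mixture Model

Cheng and Sahu carry out this step under additional continuity and integrability conditions, their (B1). A standard convexity argument makes these unnecessary.

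**Theorem 2**

*Let $f_0=\sum_{j\le k_0}w_{0j}f_{\theta_{0j}}$. Then*

$$\Pi(\mathcal K_{2r})\ge\Pi(w_j\ge e^{-r}w_{0j}\text{ for all }j\le k_0)\prod_{j\le k_0}\pi\{N_r(\theta_{0j})\}.$$

*Under the standard prior, the first factor is at least $\rho_k(1-e^{-r})^{k-1}$ for every $k\ge k_0$.*

**Proof:** On the stated event for the weights, $f\ge e^{-r}\sum_{j\le k_0}w_{0j}f_{\theta_j}$. Joint convexity of $KL$ gives

$$KL(f_0,f)\le r+\sum_{j\le k_0}w_{0j}KL(f_{\theta_{0j}},f_{\theta_j}).$$

Independence now gives the inequality. For uniform weights on $k$ components, non-negative lower bounds with sum $a<1$ are all met with probability $(1-a)^{k-1}$. □

Lemma 1 and Theorems 1(a) and 2 give the following direct extension of the theorem of Cheng and Sahu.

**Corollary 1**

*Let $f_0$ be a mixture of $k_0$ components, at each of which (A1) holds. Assume (A2), or only (C$_1$). Then the standard prior gives strong consistency at $f_0$ for every $\rho$ that charges some $k\ge k_0$.*

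Write $E_0$ and $P_0$ for expectation and probability under $f_0$. Put

$$I_n(U)=\int_U\prod_{i\le n}\frac{f(X_i)}{f_0(X_i)}\,d\Pi,$$

and let $I_n$ be the integral over the whole space. The posterior probability of $U$ is $I_n(U)/I_n$.

**Lemma 3**

*Let $f_0$ be in the Kullback-Leibler support and let $\beta>0$. Almost surely, $I_n\ge e^{-\beta n}$ for all large $n$. Under (5), almost surely $I_n\ge e^{-\beta n/\log n}$ for all large $n$.*

**Proof:** The first assertion is Lemma 4 of Barron *et al.* (1999). For the second we may assume $b\ge1$. Let $\Pi_r$ be $\Pi$ conditioned on $\mathcal K_r$, where $r\le1$, and let $Y_r(x)=\int\log_+\{f_0(x)/f(x)\}\,d\Pi_r$. For $f\in\mathcal K_r$, Pinsker's inequality gives

$$\int f_0\log_+(f/f_0)\le\int(f-f_0)_+\le\sqrt r.$$

Hence $E_0Y_r\le r+\sqrt r\le2\sqrt r$.

Take $r_j=2^{-j/(2b)}$. By Markov's inequality and the Borel-Cantelli lemma, almost surely $\sum_{i\le2^j}Y_{r_j}(X_i)\le2^jr_j^{1/4}$ for all large $j$. For such $j$ and $2^{j-1}<n\le2^j$, Jensen's inequality yields

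$$\log I_n\ge-2^{j/2}-2^jr_j^{1/4}\ge-2(2n)^{1-1/(8b)}.\qquad\square$$

### 3.2 Constructing Tests for the Mixture Model

We do not verify (A2) for the mixture. Instead we follow the scheme of Barron (1988), and construct tests outside a set of small prior probability.

**Theorem 3**

*Assume (C$_\gamma$). Given a density $f_0$ and $\varepsilon>0$, there are parameter sets $\Omega_n$, tests $\phi_n\in\{0,1\}$ and $c>0$ such that, for all large $n$:*

*(i) $E_0\phi_n\le e^{-cn}$;*

*(ii) $E_f(1-\phi_n)\le e^{-cn}$ for every $f$ arising from $\Omega_n$ with $\|f-f_0\|>\varepsilon$;*

*(iii) $\Pi(\Omega_n^c)\le e^{-cs_n}$, where $s_n=n$ if $\gamma=1$ or (W) holds, and $s_n=n/\log n$ otherwise.*

Sorting the weights does not change the law of $f$, so in this subsection we assume $w_1\ge w_2\ge\cdots$. Lemma 4 shows that the light components average out, and Lemma 5 counts the heavy ones.

We use the following inequality of McDiarmid (1989). If a function $Y$ of independent variables changes by at most $a_j$ when the $j$th variable is changed, then for $y>0$ and either choice of sign

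$$P\{\pm(Y-EY)\ge y\}\le\exp\Big(-2y^2\Big/\sum_j a_j^2\Big).\tag{6}$$

For its application to $L_1$ norms see Devroye (1991). Put $\bar f=\int f_\theta\,d\pi$ and

$$\Delta_k=\Big\|\sum_{j>k}w_j(f_{\theta_j}-\bar f)\Big\|.$$

**Lemma 4**

*For any base model and $\delta>0$, and for all large $k$,*

$$\Pi(\Delta_k>\delta)\le e^{-\delta^2k/8}\,\Pi(R_k>\delta/2).$$

**Proof:** Condition on $w$, and note that $\sum_{j>k}w_j^2\le w_{k+1}\le1/k$. For fixed $x$, truncate $f_{\theta_j}(x)$ at $\sqrt k\,\bar f(x)$. The truncated variable has variance at most $\sqrt k\,\bar f(x)^2$. Therefore

$$E(\Delta_k\mid w)\le k^{-1/4}+2\iint\{f_\theta(x)-\sqrt k\,\bar f(x)\}_+\,d\pi\,d\nu.$$

The right side does not involve $w$, and tends to zero by dominated convergence. Take $k$ so large that it is at most $\delta/2$.

Changing $\theta_j$ changes $\Delta_k$ by at most $2w_j$. Applying (6) to partial sums and passing to the limit gives $\Pi(\Delta_k>\delta\mid w)\le e^{-\delta^2k/8}$. Finally $\Delta_k\le2R_k$, so this conditional probability vanishes unless $R_k>\delta/2$. □

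Fix $\delta$ and $m$, and take the sets $\Theta_l$ from (C$_\gamma$). Let $L(\theta)=\min\{l:\theta\in\Theta_l\}$. For positive integers $k$ and $D$, define

$$\Omega(k,D)=\Big\{\sum_{j\le k}L(\theta_j)\le D,\ \Delta_k\le\delta\Big\}.$$

Part (i) of (C$_\gamma$) shows that $c_4=\log\int e^{c_2L/2}d\pi$ is finite. By Markov's inequality and Lemma 4, for large $k$,

$$\Pi\{\Omega(k,D)^c\}\le e^{c_4k-c_2D/2}+e^{-\delta^2k/8}\,\Pi(R_k>\delta/2).\tag{7}$$

**Lemma 5**

*Let $0<\eta\le1$. There is a constant $C$, independent of $k$ and $D$, and a family of at most*

$$\exp\{C(k+D)+(\gamma-1)k\log k\}$$

*pairs $(h,S)$ with $\nu(S)\le\eta$, such that each $f$ arising from $\Omega(k,D)$ satisfies $\int_{\mathcal X_m\setminus S}|f-h|\le4\delta$ for some pair in the family.*

**Proof:** Put $t=k/\eta$ and $J=\lceil t^\gamma\rceil$. For each $l$, label the pairs serving $\Theta_l$ by two indices, $1\le i\le\lceil e^{c_3l}\rceil$ and $1\le r\le J$, padding the list with $(0,\emptyset)$ if necessary. For $j\le k$, let $l_j=L(\theta_j)$, and let $(h_j,S_j)$, with label $(i_j,r_j)$, serve $\theta_j$.

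Put $q_j=\lfloor kw_j/\delta\rfloor$ and $q_0=\lfloor kR_k/\delta\rfloor$, and define

$$h=\frac\delta k\Big(q_0\bar f+\sum_{j=1}^kq_jh_j\Big),\qquad S=\bigcup_{j=1}^kS_j.$$

Then $\nu(S)\le\eta$. On $\mathcal X_m\setminus S$, replacing the light components by $R_k\bar f$ costs at most $\delta$. Rounding the $k+1$ weights costs at most $2\delta$. Replacing each $f_{\theta_j}$ by $h_j$ then costs at most $\delta$ in total.

The pair $(h,S)$ is unchanged when the $k$ quadruples $(q_j,l_j,i_j,r_j)$ are permuted. In counting we may therefore assume $r_1\le\cdots\le r_k$. Since $J+k\le3t^\gamma$, the number of such sequences is

$$\binom{J+k-1}{k}\le\{e(J+k)/k\}^k\le(3e\eta^{-\gamma}k^{\gamma-1})^k.$$

There are at most $2^{k/\delta+k+1}$ choices of $(q_0,\ldots,q_k)$ and at most $2^D$ choices of $(l_1,\ldots,l_k)$. Given the latter, there are at most $2^ke^{c_3D}$ choices of $(i_1,\ldots,i_k)$. Multiplying these numbers proves the lemma. □

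**Proof of Theorem 3:** Let $F$ and $F_0$ be the distributions of $f$ and $f_0$, and put $\delta=\varepsilon/24$. Choose $m$ with $F_0(\mathcal X_m^c)\le\delta$. Choose $\eta\le1$ so that $\nu(S)\le\eta$ implies $F_0(S)\le\delta$.

In the manner of Yatracos (1985), attach to each pair of Lemma 5 the set $B=\{x\in\mathcal X_m\setminus S:h(x)<f_0(x)\}$. If the pair approximates $f$ and $\|f-f_0\|>\varepsilon$, then

$$F_0(B)-F(B)\ge\int_{\mathcal X_m\setminus S}(f_0-h)_+-4\delta\ge\int_{\mathcal X_m\setminus S}(f_0-f)_+-8\delta\ge\frac\varepsilon2-10\delta=2\delta.$$

Let $\phi_n=1$ when some such $B$ has sample frequency below $F_0(B)-\delta$.

Put $\beta=\delta^2/(2C)$ and $D=\lfloor\beta n\rfloor$. Choose $a\in(0,1)$ with $(C+\gamma-1)a\le\delta^2/2$ and $c_4a\le c_2\beta/8$. Take $k=\lfloor an\rfloor$ if $\gamma=1$, and $k=\lfloor an/\log n\rfloor$ if $\gamma>1$. Let $\Omega_n=\Omega(k,D)$.

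There are at most $e^{\delta^2n}$ sets $B$. By (6), the two error probabilities are at most $e^{-\delta^2n}$ and $e^{-2\delta^2n}$, which proves (i) and (ii).

For large $n$ the first term in (7) is at most $e^{-c_2\beta n/4}$. The second is always at most $e^{-\delta^2k/8}$. Under (W) it is also at most $e^{-bk\log k}\le e^{-abn/2}$. This proves (iii). □

**Proof of Theorem 1:** Let $V=\{\|f-f_0\|>\varepsilon\}$. By Theorem 3(i), almost surely $\phi_n=0$ for all large $n$. By Fubini's theorem and parts (ii) and (iii),

$$E_0\{(1-\phi_n)I_n(V)\}\le2e^{-cs_n}.$$

Markov's inequality and the Borel-Cantelli lemma give $I_n(V)\le e^{-cs_n/2}$ eventually, almost surely. In each of the three cases, Lemma 3 gives $I_n\ge e^{-cs_n/4}$ eventually, almost surely. Hence $I_n(V)/I_n\to0$. □

## 4 Example: Normal Mixture Model

Let $f_\theta$ be the $N(\mu,\Sigma)$ density on $\mathbb R^d$, and let $\Theta$ consist of all $(\mu,\Sigma)$ with $\Sigma$ positive definite. This is (2) with $A=\Sigma^{1/2}$.

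**Corollary 2**

*(i) If $d=1$, or more generally if $\int\kappa^sd\pi<\infty$ for some $s>0$, the posterior is strongly consistent on the whole Kullback-Leibler support, for every law of the weights.*

*(ii) Under (W), the same conclusion holds for every $d$ and every $\pi$.*

*(iii) Let $f_0$ be a mixture of $k_0$ normal densities, and let $\pi$ have a density bounded away from zero near each true component. Then the standard prior gives strong consistency at $f_0$ for every $\rho$ that charges some $k\ge k_0$.*

**Proof:** Combine Lemma 2 with the three cases of Theorem 1. For (iii), $KL(f_{\theta_0},f_\theta)$ is a smooth function of $\theta$ vanishing at $\theta_0$. Thus each $\pi\{N_r(\theta_{0j})\}$ is at least a fixed power of $r$ for small $r$, and Theorem 2 gives (5). □

Part (i) includes all Pitman-Yor and Gibbs-type weights. We now show that part (ii) is sharp. We set $\log(1/0)=\infty$.

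**Theorem 4**

*Let $d\ge2$, and use the standard prior with a given $\rho$. The posterior is strongly consistent for every $\pi$, at every density in the Kullback-Leibler support, if and only if*

$$\liminf_{k\to\infty}\frac{\log(1/\rho_k)}{k\log k}>0.\tag{8}$$

*More precisely, suppose that (8) fails. Let $\gamma>1$, and let $f_0$ be uniform on $Q=[0,1]^d$. There is a $\pi$ satisfying (C$_\gamma$), with a continuous strictly positive density on $\Theta$, such that $f_0$ is in the Kullback-Leibler support and, along a fixed sequence $n_i\to\infty$,*

$$\Pi(\|f-f_0\|<1/2\mid X_1,\ldots,X_{n_i})\to0\quad\text{almost surely}.$$

Condition (8) implies (W), so sufficiency follows from Corollary 2(ii). The converse rests on the fact that $k$ thin components, each with many possible orientations, can fit a sample of size proportional to $k\log k$. Lemma 6 makes this precise, Lemma 7 turns it into a failure at one sample size, and we then iterate.

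Fix $\lambda\in(0,1]$ with $1+\lambda z/d\le\gamma$. Let $v_d$ be the volume of the centred ball of standard normal probability $3/4$. Put $M=80\cdot2^{d/2}v_d$ and $\omega=\lambda/\{4(d+\lambda)\}$. For large $k$ define

$$\sigma=(Mk)^{-1/(d+\lambda)},\qquad\tau=\sigma^{1+\lambda},\qquad n=n(k)=\Big\lfloor\frac{\omega k\log k}{M}\Big\rfloor,\qquad s=\frac nk.$$

With $u_\alpha=(\cos\alpha,\sin\alpha,0,\ldots,0)^T$, let

$$\Sigma_\alpha=\tau^2u_\alpha u_\alpha^T+\sigma^2(I-u_\alpha u_\alpha^T).$$

Then $(\det\Sigma_\alpha)^{1/2}=1/(Mk)$. Let $\Lambda_k$ be the law of $(\mu,\Sigma)=(\xi_0+\xi_1,\ \Sigma_\alpha+\zeta)$, where the following variables are independent:

- $\xi_0$ is uniform on $Q$, and $\alpha$ is uniform on $[0,2\pi)$;
- $\xi_1$ has a continuous density supported in $\{|x|\le\sigma\}$;
- the symmetric matrix $\zeta$ has a continuous density supported in $\{0\le\zeta\le\tau^2I\}$.

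The perturbations $\xi_1$ and $\zeta$ serve only to give $\Lambda_k$ a continuous density. Its support is compact in $\Theta$. Since $\Sigma_\alpha\le\Sigma\le2\Sigma_\alpha$, on this support

$$\sup_xf_\theta(x)\le Mk,\qquad\kappa\min(1,\sigma_1)^\lambda\le2,\tag{9}$$

and

$$f_\theta\text{ gives mass }3/4\text{ to an ellipsoid of volume at most }1/(80k).\tag{10}$$

Let $G=(\theta_1,\ldots,\theta_k)$ be a random sample from $\Lambda_k$, independent of the data. Put $f_G=k^{-1}\sum_jf_{\theta_j}$, and write $E_G$ for expectation over $G$.

**Lemma 6**

*For every $a>0$ and $\beta>0$, as $k\to\infty$,*

$$P_0\Big[E_G\prod_{i\le n}\max\{f_G(X_i),a\}\ge e^{-\beta n}\Big]\to1.$$

**Proof:** We obtain a weak bound by the second moment method and strengthen it by concentration, a technique due to Frieze (1990).

Let $H(\theta,\theta')=\int f_\theta f_{\theta'}$, for parameters in the support of $\Lambda_k$ with angles $\alpha$ and $\alpha'$. By (9), $H\le Mk$. Also $\det(\Sigma_\alpha+\Sigma_{\alpha'})\ge\sigma^{2d}\sin^2(\alpha-\alpha')$, so

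$$H\le\det(\Sigma+\Sigma')^{-1/2}\le\frac{Mk\,\sigma^\lambda}{|\sin(\alpha-\alpha')|}.$$

The density of $\mu$ is at most one. Hence the average of $H$ over $\mu$ alone is at most one. Bound one factor of $H^2$ by the geometric mean of the two upper bounds, and average the other factor over $\mu$. Uniformly in $\theta'$, we obtain

$$\int H\,d\Lambda_k(\theta)\le1,\qquad\int H^2d\Lambda_k(\theta)\le Mk\,\sigma^{\lambda/2}E|\sin\alpha|^{-1/2}\le Ck^{1-2\omega}.\tag{11}$$

Define

$$\Psi(G)=\int\exp\Big\{s\Big(\int f_Gf_{\theta'}-1\Big)\Big\}\,d\Lambda_k(\theta').$$

We have $e^y\le1+y+y^2e^y$ for $y\ge0$, and $e^{sH/k}\le e^{sM}\le k^\omega$. Therefore (11) gives

$$E_G\Psi\le e^{-s}\big(1+s/k+Cs^2k^{-1-\omega}\big)^k\le\exp(Cs^2k^{-\omega})\to1.$$

Moreover $E_G\int f_G^2\le M+1$, and $E_G\int_{Q^c}f_G\to0$ because $\sigma\to0$.

Put $M'=6M+7$, and fix $T\ge\max(2M',1/a)$. Call $G$ *good* if

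$$\Psi(G)\le6,\qquad\int f_G^2\le6(M+1),\qquad\int_{Q^c}f_G\le1/T.$$

By Markov's inequality, $G$ is good with probability at least $1/2$ for large $k$. Since $(y-T)_+\le y^2/T$, a good $G$ satisfies

$$\int_Q\min(f_G,T)\ge1-M'/T\ge e^{-2M'/T}.$$

Let $Y=E_G[1_{\rm good}\prod_{i\le n}\min\{f_G(X_i),T\}]$. Then $E_0Y\ge\frac12e^{-2M'n/T}$. With $G'$ an independent copy of $G$, the inequality $y^n\le e^{n(y-1)}$ gives

$$E_0Y^2\le E_G\Big[1_{\rm good}\,E_{G'}\Big(\int f_Gf_{G'}\Big)^n\Big]\le E_G[1_{\rm good}\Psi(G)^k]\le6^k.$$

The Paley-Zygmund inequality states that $P_0(Y\ge E_0Y/2)\ge(E_0Y)^2/(4E_0Y^2)$. As $k=o(n)$, for large $k$ we get

$$P_0\big(Y\ge\tfrac14e^{-2M'n/T}\big)\ge e^{-5M'n/T}.\tag{12}$$

Now let

$$Z=E_G\prod_{i\le n}\min[T,\max\{f_G(X_i),1/T\}].$$

Then $Z\ge Y$, and changing one observation changes $\log Z$ by at most $2\log T$. Put $y_T=(12M'/T)^{1/2}\log T$. By (6), for either sign,

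$$P_0\{\pm(\log Z-E_0\log Z)\ge ny_T\}\le e^{-6M'n/T}.\tag{13}$$

The event in (12) is too probable to be contained in the upper tail event in (13). Consequently

$$E_0\log Z\ge-\log4-n(2M'/T+y_T).$$

The lower tail in (13) now shows that $\log Z\ge-\log4-2n(M'/T+y_T)$ with probability tending to one. Choose $T$ so large that $2(M'/T+y_T)<\beta$. Since $1/T\le a$, the quantity in the lemma is at least $Z$. □

Let $U=\{\|f-f_0\|<1/2\}$. Write $e_n(\pi)=E_0\Pi(U\mid X_1,\ldots,X_n)$, to show the dependence on the component prior.

**Lemma 7**

*Suppose that (8) fails, and let $\pi_0$ have compact support in $\Theta$. There are positive $p_k\to0$ such that*

$$e_{n(k)}\{(1-p_k)\pi_0+p_k\Lambda_k\}\to0$$

*along a subsequence of $k$.*

**Proof:** Let $k\to\infty$ along a subsequence on which $\log(1/\rho_{k+1})=o(k\log k)=o(n)$. By compactness there is $c\in(0,1/2)$ such that, on the support of $\pi_0$,

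$$\inf_Qf_\theta\ge c,\qquad\int_Qf_\theta\le1-2c.$$

Put $\beta=c/10$ and $p=p_k=e^{-\beta s}$, so that $p\to0$ and $p^k=e^{-\beta n}$. Generate each component by first labelling it *new*, with probability $p$, or *old*. Then draw it from $\Lambda_k$ or $\pi_0$ respectively.

We first bound the denominator. Define $a$ by $1-2a=e^{-\beta}$. Consider the event that there are $k+1$ components, that the first $k$ are new with weights at least $(1-2a)/k$, and that the last is old with weight at least $a$. Its probability is $\rho_{k+1}p^k(1-p)a^k=e^{-\beta n-o(n)}$. Given this event, the new components form a sample $G$ from $\Lambda_k$, and $f\ge e^{-\beta}\max(f_G,ac)$ on $Q$. Lemma 6 gives

$$P_0(I_n\ge e^{-4\beta n})\to1.\tag{14}$$

For the numerator we have $E_0I_n(U)=\int_UF(Q)^nd\Pi$. Let $N$ be the number of new components and $W$ their total weight. There are three cases.

If $W<1/2$, then $F(Q)\le1-c$. This case contributes at most $e^{-10\beta n}$.

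If $W\ge1/2$ and $N<10k$, let $S$ be the union of the ellipsoids (10) of the new components. Then $F(S)\ge3/8$ and $F_0(S)\le1/8$. Thus $f\notin U$, and this case contributes nothing.

The remaining case is $W\ge1/2$ and $N\ge10k$. Condition on there being $k'$ components in all. The probability that $N=j$ is at most

$$\binom{k'}jp^j\le(3/2)^{k'}(2p)^j.$$

Given $N=j\ge1$, the weight $W$ is distributed as the $j$th order statistic of $k'-1$ uniform variables, with $W=1$ if $j=k'$. So $W\ge1/2$ has conditional probability

$$P\{\mathrm{Bin}(k'-1,\tfrac12)\le j-1\}\le3^{j-1}(2/3)^{k'-1}.$$

The product of these two bounds is at most $(6p)^j$, whatever $k'$. For large $k$ this case therefore contributes at most

$$\sum_{j\ge10k}(6p)^j\le2(6p)^{10k}\le e^{-9\beta n}.$$

Hence $E_0I_n(U)\le2e^{-9\beta n}$. Together with (14), this shows that $I_n(U)/I_n\to0$ in probability. The ratio is bounded by one, so its mean also tends to zero. □

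**Proof of Theorem 4:** It remains to construct $\pi$ when (8) fails.

For fixed $n$, the function $e_n$ is continuous in total variation. Indeed, if two component priors are at total variation distance $\eta$, the mixture priors are at distance at most $\sum_k\rho_k\min(1,k\eta)$, which tends to zero with $\eta$. Thus $I_n(U)$ and $I_n$ vary continuously in $L_1(P_0)$. Since $I_n>0$, their ratio varies continuously in probability, and hence in mean.

Choose probabilities $\Gamma_0,\Gamma_1,\ldots$ on $\Theta$, with continuous compactly supported densities $g_i$, such that the sets $\{g_i>0\}$ cover $\Theta$. Start from $\pi^{(0)}=\Gamma_0$. Suppose that $\pi^{(i-1)}$ has compact support and that

$$e_{n_j}(\pi^{(i-1)})<2^{-j},\qquad1\le j<i.\tag{15}$$

Put $\pi'=(1-p_i')\pi^{(i-1)}+p_i'\Gamma_i$. Here $p_i'>0$ is chosen so small that the inequalities (15) hold for $\pi'$, and

$$p_i'\Big(1+\sup g_i+\int\kappa\,d\Gamma_i\Big)\le2^{-i}.\tag{16}$$

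Apply Lemma 7 to $\pi'$, and set

$$\pi^{(i)}=(1-p_{k_i})\pi'+p_{k_i}\Lambda_{k_i},\qquad n_i=n(k_i).$$

Take $k_i\ge i$ so far along the subsequence that $p_{k_i}\le2^{-i}$, the inequalities (15) hold for $\pi^{(i)}$, and $e_{n_i}(\pi^{(i)})<2^{-i}$. This completes the inductive step.

The $\pi^{(i)}$ converge in total variation to a probability $\pi$, and by continuity $e_{n_i}(\pi)\le2^{-i}$ for all $i$. These means are summable, so $\Pi(U\mid X_1,\ldots,X_{n_i})\to0$ almost surely.

The limit has the form $\pi=\sum_ia_i\Gamma_i+\sum_ib_i\Lambda_{k_i}$, where all $a_i>0$ and $a_i\le p_i'$ for $i\ge1$. By (16), the first series of densities converges uniformly. The second is locally finite on $\Theta$, because $\sigma\to0$ as $k\to\infty$. So $\pi$ has a continuous strictly positive density. By (9) and (16), $\int\kappa\min(1,\sigma_1)^\lambda d\pi<\infty$, and Lemma 2(i) gives (C$_\gamma$).

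Finally we check the support condition. Given $r>0$, convolve the uniform density on a slightly larger concentric cube with a normal density of sufficiently small variance. The result has infimum greater than $e^{-r}$ on $Q$. Its Riemann sums converge uniformly on $Q$, so some finite normal mixture also satisfies $\inf_Qf>e^{-r}$. Since (8) fails, $\rho$ has unbounded support. By splitting components we may therefore assume that this mixture has $k$ components with $\rho_k>0$. The condition $\inf_Qf>e^{-r}$ is open in the weights and parameters, so it has positive prior probability. It implies $KL(f_0,f)<r$. □

For the prior $\pi$ just constructed, Corollary 2(ii) shows that the base model, and every mixture with a bounded or Poisson number of components, is strongly consistent throughout its Kullback-Leibler support. The inconsistency appears only when the tail of $\rho$ is too heavy for (8).
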